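\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\B}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}

\begin{document}

\title{On the Rate of Polarization under Capacity-Maximizing Degradations with a Fixed Output Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The synthetic channels of a polar code of length $N$ are commonly evaluated by degrading the channel to $2n$ outputs after every Arikan transformation, either with the largest possible capacity or by the greedy merging of Tal and Vardy. We ask how fast the error probabilities of the resulting channels tend to zero when $n\geq2$ is fixed and $N\to\infty$. Let the underlying binary-input channel be symmetric, with finitely many outputs and no noiseless component. We prove that, under either rule, almost all of the channels that become reliable have error probability between $2^{-N^{0.3694}}$ and $2^{-N^{0.3471}}$. These exponents do not depend on $n$. Hence no fixed alphabet, however large, brings either rule close to the exponent $1/2$ of the exact synthetic channels. Our lower bound on the exponent is half the binary logarithm of the golden ratio, and it is attained for $n=2$. We also show that the fraction of reliable channels tends to the capacity as $n\to\infty$.
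\end{abstract}

\section{Introduction}
A quantizer is normally judged by the information that it loses in one use. When quantizers are placed at every stage of a recursion, each one also shapes the input of all the later ones, and a choice that is best for one stage may be poor for the whole.

The construction of polar codes \cite{Arikan09} is such a recursion. At length $N$, a typical reliable synthetic channel has error probability $2^{-N^{1/2+o(1)}}$ \cite{AT09}, but its output alphabet is far too large for direct computation. Tal and Vardy \cite{TV13} therefore reduce the alphabet to a fixed size after each Arikan transformation, by repeatedly merging the two adjacent outputs whose merger loses the least capacity. A degradation that loses the least capacity overall can be found by dynamic programming \cite{KY14}. The capacity loss of greedy merging is bounded in \cite{PHTT11}, and \cite{KT19} shows that it has the optimal order in the worst case.

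Jiao, Cheng, Tang and Xu \cite{JCTX26} describe the degradations of a symmetric channel into mixtures of $n$ binary symmetric channels. They show that those of highest capacity, called C-optimal, leave the decoding error probability unchanged. They also form the channels $D^{\mathrm{opt}}_{n,\alpha}(W)$ obtained by taking a C-optimal degradation after each transformation in a word $\alpha$, and tabulate the capacity loss for words of length at most three. Each degradation in this process is thus optimal both for capacity and for error probability. We ask how small the error probability of $D^{\mathrm{opt}}_{n,\alpha}(W)$ is when $\alpha$ is long.

The closest earlier results concern other quantizers. For the three-level decoder that keeps only the sign of each message, Hassani and Urbanke \cite{HU12} obtained the exponent $\frac12\log_2\frac32$ in place of $\frac12$. Inan and Telatar \cite{IT20} found that its exact exponent is $\frac12\log_2\tau$, where $\tau=(1+\sqrt5)/2$. For detection on regular trees, Kanoria and Montanari \cite{KM11} proved a loss of exponent for a class of finite-alphabet rules, and gave rules whose loss vanishes as the alphabet grows. Theorem~1 of \cite{TV13} reaches every exponent below $\frac12$ with a fixed alphabet, but through a modified algorithm that carries a bound on the Bhattacharyya parameter beside the degraded channel. We know of no earlier result on the exponent of the C-optimal or greedily merged channels themselves.

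These results suggest that the exponent should approach $\frac12$ as $n$ grows. We show that it does not. Let $W$ be symmetric, with finitely many outputs and no noiseless component, fix $n\geq2$, and use either rule. First, we prove that the exponent is at least
\[
\beta_-=\tfrac12\log_2\tau=0.34712\ldots,
\]
with equality for $n=2$. Second, we prove that it is at most
\[
\beta_+=\tfrac16\log_2(2+\sqrt7)=0.36931\ldots.
\]
So an arbitrarily large alphabet gains less than $0.023$ over three levels. Finally, we prove that the rates at which these bounds apply approach $I(W)$ as $n\to\infty$. The exact exponent for $n\geq3$ is left open.

The paper is arranged as follows. Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} gives three properties shared by the two rules. Sections~\ref{sec4} and~\ref{sec5} prove the lower and the upper bound along a single sequence of transformations. Section~\ref{sec6} draws the consequences for polar codes. Four of the proofs are placed in the appendices.

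\section{Preliminaries}\label{sec2}
We follow the terminology of \cite{JCTX26}. Write $\ov{\eps}=1-\eps$, and let $\B(\eps)\cong\B(\ov\eps)$ be the binary symmetric channel with crossover probability $\eps$. Up to equivalence, a symmetric binary-input discrete memoryless channel (BIDMC) with finitely many outputs is a finite mixture $W=\sum_jp_j\B(\eps_j)$ with $p_j>0$ and $\eps_1<\eps_2<\cdots\leq1/2$. Its terms are its \emph{components}, and $\mathbb{B}_n$ is the set of channels with at most $n$ components. \emph{Throughout the paper we assume $\eps_1>0$}, that is, no component is noiseless.

We call $p_j$ the \emph{weight} and $r_j=p_j\eps_j$ the \emph{error mass} of a component. With $h$ the binary entropy in nats, the error probability and the capacity are given by
\[
P(W)=\sum_jr_j,\qquad H(W):=(1-I(W))\ln2=\sum_jp_jh(\eps_j).
\]
Note that $\eps_1\leq P(W)\leq H(W)\leq h(P(W))$.

Let $a\star b=a\ov b+\ov ab$ and $a\diamond b=ab/(ab+\ov a\ov b)$. The Arikan transformations are (see \cite[Section 7]{JCTX26})
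\begin{align*}
A_0(W)&\cong\sum_{i,k}p_ip_k\B(\eps_i\star\eps_k),\\
A_1(W)&\cong\sum_{i,k}p_ip_k\big(\ov{\eps_i\star\eps_k}\,\B(\eps_i\diamond\eps_k)+(\eps_i\star\eps_k)\B(\eps_i\diamond\ov{\eps_k})\big).
\end{align*}
The terms of these sums are called \emph{particles}. There are at most $2n^2$ of them if $W\in\mathbb{B}_n$. The pairs $(i,k)$ and $(k,i)$ give equivalent particles, so in estimates we take $i\leq k$. In $A_1(W)$ each pair gives an \emph{agreeing} and a \emph{disagreeing} particle $q\B(\sigma)$, in that order, and
\begin{align}
&\text{agreeing:}&&p_ip_k/2\leq q\leq p_ip_k,\quad q\sigma=r_ir_k,\quad\sigma\leq\eps_i,\label{agr}\\
&\text{disagreeing:}&&q\leq2p_ir_k,\quad q\sigma\leq r_ip_k,\label{dis}\\
&\text{both:}&&q\sigma^{1/3}=q^{2/3}(q\sigma)^{1/3}\leq2p_ip_k(\eps_i\eps_k)^{1/3}.\label{both}
\end{align}
Adding the error masses gives
\begin{equation}\label{pe}
P(A_1(W))=\sum_{i,k}p_ip_k\min\{\eps_i,\eps_k\}.
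\end{equation}
The first component of either $A_a(W)$ comes from the pair $(1,1)$. It has weight at least $p_1^2/2$ and crossover probability at least $\eps_1^2$.

Capacity losses are expressed by the binary divergence
\begin{equation}\label{int}
D(\sigma\|c)=\sigma\ln\frac\sigma c+\ov\sigma\ln\frac{\ov\sigma}{\ov c}=\int_c^\sigma\frac{\sigma-u}{u\ov u}\,du.
\end{equation}
For $\sigma,c\in(0,1/2]$, these two expressions give
\begin{gather}
\frac{(\sigma-c)^2}{2\max\{\sigma,c\}}\leq D(\sigma\|c)\leq\frac{(\sigma-c)^2}{\min\{\sigma,c\}},\label{quad}\\
D(\sigma\|c)\leq2(c-\sigma)\ \text{ if }\sigma\leq c,\qquad D(\sigma\|c)\leq\sigma\ln(\sigma/c)\ \text{ if }\sigma\geq c,\label{lin}\\
c\leq2\sigma+8D(\sigma\|c).\label{cen}
\end{gather}

Let $Q=\sum_{i=1}^mq_i\B(\sigma_i)$. A group $S$ of its components has weight $q_S$, error mass $r_S$ and \emph{mean} $\mu_S=r_S/q_S$. Replacing $S$ by $q_S\B(\mu_S)$ is a degradation. It preserves $P$ and increases $H$ by the \emph{loss} $\Gamma(S)=\sum_{i\in S}q_iD(\sigma_i\|\mu_S)$. As for any Bregman divergence \cite{BMDG05},
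\begin{equation}\label{breg}
\sum_{i\in S}q_iD(\sigma_i\|c)=\Gamma(S)+q_SD(\mu_S\|c).
\end{equation}
Hence the \emph{cost} of merging disjoint groups $S,T$ is
\[
\Delta(S,T):=\Gamma(S\cup T)-\Gamma(S)-\Gamma(T)=\min_c\{q_SD(\mu_S\|c)+q_TD(\mu_T\|c)\},
\]
and the minimum is attained at $c=\mu_{S\cup T}$. If $\mu_S\leq\mu_T$, then (\ref{lin}) with $c=\mu_T$, $c=\mu_S$ and $c=\mu_{S\cup T}\geq r_T$ gives, respectively, the three bounds
\begin{equation}\label{cost}
\Delta(S,T)\leq\min\Big\{2q_S(\mu_T-\mu_S),\ r_T\ln\frac{\mu_T}{\mu_S},\ r_T\Big(2+\ln\frac1{q_T}\Big)\Big\}.
\end{equation}

For $j\geq1$, put
\[
d_j(Q)=\min_{c_1,\ldots,c_j}\sum_{i=1}^mq_i\min_lD(\sigma_i\|c_l).
\]
The \emph{centers} $c_l$ may be taken in $[\sigma_1,1/2]$. By (\ref{breg}), $d_j(Q)$ is the least loss of a partition into at most $j$ groups. Since $D(\sigma\|c)-D(\sigma\|c')$ is affine in $\sigma$, the components nearest to a given center form an interval. Therefore, if $m>j$, some two adjacent components can be merged at cost at most $d_j(Q)$.

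Fix $n\geq2$. The following two rules leave $Q$ unchanged if $m\leq n$. Otherwise they act as follows, with ties broken arbitrarily.
\begin{itemize}
\item The \emph{C-optimal rule} takes a degradation of $Q$ in $\mathbb{B}_n$ of highest capacity. By \cite[Theorem 5]{JCTX26}, such a degradation is obtained from a partition of the components into $n$ intervals.
\item The \emph{greedy rule} \cite{TV13} starts from single components and merges two adjacent groups of least cost until $n$ groups remain.
\end{itemize}
The final groups are called \emph{cells}.

Choose one of the rules. Let $W_\emptyset$ be the result of applying it to $W$, and for a binary word $\alpha$ let $W_{\alpha a}$ be the result of applying it to $A_a(W_\alpha)$. For the first rule, $W_\alpha$ is the channel $D^{\mathrm{opt}}_{n,\alpha}(W)$ of \cite{JCTX26}. For the second, it is the output of \cite[Algorithm A]{TV13}. A \emph{branch} is an infinite word $\alpha_1\alpha_2\cdots$. Along a branch we write $W_t=W_{\alpha_1\cdots\alpha_t}$ and $w_t=\alpha_1+\cdots+\alpha_t$. The branch is \emph{reliable} if $P(W_t)\to0$.

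\section{Properties Shared by the Two Rules}\label{sec3}
In this section $W'$ is obtained from $Q=\sum_{i=1}^mq_i\B(\sigma_i)$ by either rule, and $\Gamma=H(W')-H(Q)$. The three lemmas are trivial if $m\leq n$. Their proofs adapt devices that are familiar from the clustering methods of Ward and Hartigan (see \cite{GRS19,TeV10}).

The first lemma says that neither rule keeps two cells apart for a gain that is much smaller than the loss it has already accepted.

\begin{lemma}\label{lem1}
For $1\leq j<n$ we have $\Gamma\leq m\,d_j(W')$ and $d_j(Q)\leq(m+1)d_j(W')$.
\end{lemma}
\begin{proof}
If $S$ lies to the left of $T$, then $\Delta(S,T)$ does not decrease when $S$ is extended leftwards or $T$ rightwards. Indeed, the weights grow and the means move apart, so it suffices to project the best center of the extended pair onto $[\mu_S,\mu_T]$.

Let $\delta\leq d_j(W')$ be the least cost of merging two adjacent cells, and consider the cut between these two cells. Under the greedy rule, removing this cut costs at most $\delta$ at every stage. So each merger that is performed costs at most $\delta$, and $\Gamma\leq m\delta$.

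Under the C-optimal rule, split any cell into two intervals $S_1,S_2$ and then remove the chosen cut. The loss changes by at most $\delta-\Delta(S_1,S_2)$, so $\Delta(S_1,S_2)\leq\delta$. If each cell is assembled from left to right, one component at a time, every step therefore costs at most $\delta$. Again $\Gamma\leq m\delta$.

Finally, (\ref{breg}) gives $d_j(Q)\leq\Gamma+d_j(W')$.
\end{proof}

\begin{lemma}\label{lem2}
If the component $v$ lies in a cell $T$ other than the first, then
\[
\mu_T\leq(2+8\kappa)^m\sigma_v,\quad\text{where }\kappa=\min\{\ln(1/\sigma_1),\,2+\ln(1/q_v)\}.
\]
\end{lemma}
\begin{proof}
Removing $v$ from $T$ lowers the loss by at least $q_vD(\sigma_v\|\mu_T)$. By (\ref{cost}), adding it to the first cell costs at most $\kappa q_v\sigma_v$. For the C-optimal rule it follows that $D(\sigma_v\|\mu_T)\leq\kappa\sigma_v$, and (\ref{cen}) applies.

For the greedy rule, follow the group $S$ that contains $v$. It always has a left neighbor, with which it could be merged at cost at most $\kappa r_S$. Its mean increases only when it is merged with its right neighbor. The new mean $\mu$ then satisfies $q_SD(\mu_S\|\mu)\leq\kappa r_S$, so $\mu\leq(2+8\kappa)\mu_S$. This happens fewer than $m$ times.
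\end{proof}

For $\sigma\leq\sigma'$ define the \emph{relative gap} $\gamma(\sigma,\sigma')=1-\sigma/\sigma'$.

\begin{lemma}\label{lem3}
Let $S,T$ be cells with $\mu_S<\mu_T$. Let $u$ have the largest error mass in $S$, and let $v$ have the largest weight in $T$. Then
\[
\gamma(\mu_S,\mu_T)\leq C_m\big(1+\ln(1/\mu_S)\big)\,\gamma(\sigma_u,\sigma_v),
\]
where $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{A Lower Bound on the Exponent}\label{sec4}
In this section the constants in $O(\cdot)$ depend only on $n$. For $W=\sum_jp_j\B(\eps_j)$ put
\[
U(W)=\sum_jr_j(1-2\eps_j)^2,\quad X(W)=\sum_{i<k}r_ip_k\gamma(\eps_i,\eps_k)^2,\quad G(W)=\sum_{k\geq2}p_k\eps_k^{1/3}.
\]
The functional $U$ measures how far $W$ is from an erasure channel. We use $X$ to control $U$ under $A_1$, and $G$ to control $X$ under $A_0$.

\begin{lemma}\label{lem4}
Let $W\in\mathbb{B}_n$ with $P(W)\leq1/4$, and write $P,U,X,G$ for the values at $W$. Then the values at $A_0(W)$ and $A_1(W)$ are bounded as follows.
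\[
\begin{array}{c|c|c}
&A_0(W)&A_1(W)\\\hline
P&O(P)&O(U+P^2)\\
U&O(U)&O(UP+X)\\
X&O(X+G^3)&O\big((UP+X)(U+P^2)\big)\\
G&O(G)&O(r_1^{1/3}G+G^2+r_1)
\end{array}
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Recall that $\tau^2=\tau+1$, and define
\[
Y(W)=\max\{P,\ U^{1/\tau},\ X^{1/\tau^2},\ G^{3/\tau^2}\}.
\]
Since $U$, $X$ and $G^3$ are at most $P$, we have $P\leq Y\leq P^{1/\tau^2}$. In Lemma~\ref{lem4} we have $r_1\leq4U$, because $\eps_1\leq1/4$. Using $\tau^3=\tau^2+\tau\leq\min\{2\tau^2,3\tau\}$, we obtain
\begin{equation}\label{Yrec}
Y(A_0(W))=O(Y(W)),\qquad Y(A_1(W))=O(Y(W)^\tau).
\end{equation}

\begin{lemma}\label{lem5}
Let $Q\in\mathbb{B}_{2n^2}$ and $Y(Q)\leq y\leq1/4$. If $W'$ is obtained from $Q$ by either rule, then $Y(W')\leq Cy\ln^C(1/y)$, where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
Put $c=y^3\leq y^{\tau^2}$. Since $P(W')=P(Q)$, it suffices to show that $F(W')=O\big((c+F(Q))\ln^{O(1)}(1/c)\big)$ for $F=X,G,U$.

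Consider the term of $X(W')$ given by cells $S,T$. It is at most $c$ if $r_S\leq c$. Otherwise $\mu_S>c$. In the notation of Lemma~\ref{lem3} we have $r_Sq_T\leq m^2q_u\sigma_uq_v$, so the term is $O(X(Q)\ln^2(1/c))$.

The term of $G(W')$ given by a cell $T$ is at most $c$ if $q_T\leq c$. Otherwise apply Lemma~\ref{lem2} to the heaviest component of $T$, whose weight is at least $q_T/m>c/m$.

For $U$, note that $s(1-2s^2)$ is $2$-Lipschitz on $[0,1/\sqrt2]$, and that $(\sqrt\sigma-\sqrt\mu)^2\leq2D(\sigma\|\mu)$ by (\ref{quad}). Hence
\[
\mu(1-2\mu)^2\leq2\sigma(1-2\sigma)^2+16D(\sigma\|\mu).
\]
So merging components of a channel $V$ with loss $\Gamma$ gives a channel $V'$ with $U(V')\leq2U(V)+16\Gamma$. Next, use the center $c$ for crossover probabilities up to $1/4$ and the center $1/2$ for the others. By (\ref{quad}) and (\ref{lin}),
\[
d_2(V)=O(c+U(V)\ln(1/c)).
\]
The C-optimal rule has $\Gamma\leq d_2(Q)$, which settles that case. Each greedy merger acts on a channel $V$ with at least three components, so it costs at most $d_2(V)$. It thus multiplies $c+U$ by $O(\ln(1/c))$, and there are fewer than $2n^2$ mergers.
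\end{proof}

\begin{theorem}\label{the1}
Let $W$ have no noiseless component, let $n\geq2$, and use either rule. On every reliable branch,
\[
\ln\ln\frac1{P(W_t)}\geq w_t\ln\tau-o(t).
\]
\end{theorem}
\begin{proof}
We have $Y(W_t)\to0$. By (\ref{Yrec}) and Lemma~\ref{lem5},
\[
\ln\ln\frac1{Y(W_{t+1})}\geq\ln\ln\frac1{Y(W_t)}+\alpha_{t+1}\ln\tau-o(1).
\]
Sum over $t$ and use $P\leq Y$.
\end{proof}

\section{An Upper Bound on the Exponent}\label{sec5}
The idea of the upper bound is that $A_1(W)$ contains a copy of all $n$ components of $W$, in which the costs of merging are reduced only by a factor $P(W)$. This copy is enough to occupy the whole alphabet. By Lemma~\ref{lem1}, the much cheaper distinctions among the most reliable outputs are then given up, although these determine the error probability at later stages.

\begin{lemma}\label{lem6}
For $j\geq1$ we have $d_j(A_1(W))\geq P(W)d_j(W)$. If $\eps_1\leq1/4$, then also $d_j(A_0(W))\geq p_1d_j(W)/8$.
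\end{lemma}
\begin{proof}
For $0<\theta\leq1/2$ and $\eps,c\in(0,1)$ we have
\begin{equation}\label{shift}
\ov{\eps\star\theta}\;D(\eps\diamond\theta\,\|\,c\diamond\theta)\geq\theta D(\eps\|c).
\end{equation}
Indeed, as functions of $\eps$, both sides vanish at $\eps=c$ together with their first derivatives. Their second derivatives are $\theta\ov\theta/(\eps\,\ov\eps\;\ov{\eps\star\theta})$ and $\theta/(\eps\ov\eps)$, and $\ov{\eps\star\theta}\leq\ov\theta$.

Every center has the form $c\diamond\eps_k$. So for fixed $k$, the agreeing particles of the pairs $(i,k)$ contribute at least $r_kd_j(W)$ to $d_j(A_1(W))$. Summing over $k$ proves the first claim.

For $\theta=\eps_1\leq1/4$ and $u\in[\theta,1/2]$ we have $u\leq u\star\theta\leq2u$. Substitution in (\ref{int}) gives $D(\eps\star\theta\|c\star\theta)\geq D(\eps\|c)/8$ for $\eps,c\in[\theta,1/2]$. Apply this to the particles of the pairs $(i,1)$, with centers in $[\theta\star\theta,1/2]$.
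\end{proof}

Call a branch \emph{regular} if there is a constant $C$ such that, for all large $t$, the last $\lceil C\ln t\rceil$ letters of $\alpha_1\cdots\alpha_t$ include $n-1$ consecutive ones. For the rest of this section we fix a reliable regular branch. We write $x_t\lesssim y_t$ if there is a constant $C$ such that
\[
x_t\leq\exp(t^C)\,y_t
\]
for all large $t$ under consideration. The constant may depend on $n$, $W$ and the branch.

Write $W_t=\sum_jp_j\B(\eps_j)$, $Q=A_{\alpha_{t+1}}(W_t)=\sum_iq_i\B(\sigma_i)$ and
\[
\delta=d_{n-1}(W_t),\quad P=P(W_t),\quad\eps=\eps_1,\quad G=G(W_t).
\]
Primes denote the values at $W_{t+1}$, and $\Gamma$ is the loss in passing from $Q$ to $W_{t+1}$. Since $\eps'\geq\sigma_1\geq\eps^2$, the numbers $\ln(1/\eps)$ and $\ln(1/\sigma_1)$ are at most a constant times $2^t$. In particular, the factor in Lemma~\ref{lem2} is $\lesssim1$.

\begin{lemma}\label{lem7}
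We have $p_1\gtrsim1$. For all large $t$ we have $\delta>0$, so $W_t$ has exactly $n$ components.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

Lemmas~\ref{lem1}, \ref{lem6} and~\ref{lem7} and formula (\ref{pe}) give $\Gamma\lesssim\delta'$ and
\begin{align}
&\delta'\gtrsim\delta,\quad P'\geq P,\quad\eps'\geq\eps&&\text{if }\alpha_{t+1}=0,\label{zero}\\
&\delta'\gtrsim\delta P,\quad P'\geq\sum_kp_k^2\eps_k\gtrsim\eps+G^3&&\text{if }\alpha_{t+1}=1.\label{one}
\end{align}

\begin{lemma}\label{lem8}
We have $\eps\lesssim\delta$ and $G^3\lesssim\delta P$.
\end{lemma}
\begin{proof}
A nonnegative sequence with $x_{t+1}\lesssim1+x_t$ satisfies $x_t\lesssim1$. We apply this to $\eps/\delta$ and then to $G^3/(\delta P)$.

By (\ref{cen}), $\eps'\leq2\sigma_1+8\Gamma/q_1\lesssim\sigma_1+\delta'$. Here $\sigma_1\leq2\eps$ if $\alpha_{t+1}=0$, and $\sigma_1\leq2\eps^2\leq2\eps P$ if $\alpha_{t+1}=1$. So (\ref{zero}) and (\ref{one}) give $\eps'/\delta'\lesssim1+\eps/\delta$.

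Lemma~\ref{lem2}, applied to the heaviest component of each cell after the first, gives $G'\lesssim G(Q)$. If $\alpha_{t+1}=0$, then $G'\lesssim G$ by Lemma~\ref{lem4}, and $\delta'P'\gtrsim\delta P$. If $\alpha_{t+1}=1$, then Lemma~\ref{lem4}, (\ref{one}) and $\eps^2\lesssim\delta P$ give
\[
G'^3\lesssim(\eps+G^3)G^3+\eps^3\lesssim P'(G^3+\delta P),
\]
while $\delta'\gtrsim\delta P$. In both cases $G'^3/(\delta'P')\lesssim1+G^3/(\delta P)$.
\end{proof}

Suppose that $\alpha_{t+1}=1$, and let $x$ be a component of $W_t$ of largest error mass. We say that the step has \emph{type I} if the agreeing particle of the pair $(1,x)$ lies in the first cell, and \emph{type II} otherwise.

\begin{lemma}\label{lem9}
In steps of type I we have $P'\gtrsim\eps$ and $\eps'\gtrsim\eps P$. In steps of type II we have $P'\gtrsim\delta$ and $\eps'\gtrsim\delta^2$; moreover $\delta'\lesssim\eps P$, and the second cell has mean $\lesssim\eps$.
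\end{lemma}
\begin{proof}
In type I, the first cell has error mass at least $r_1r_x\geq p_1\eps P/n$. So $\eps'\gtrsim\eps P$, and the bound on $P'$ is part of (\ref{one}).

In type II, a particle with crossover probability at most $\eps$ lies outside the first cell. By Lemma~\ref{lem2} its cell has mean $\lesssim\eps$, and hence so does the second cell $T$. By (\ref{cost}), $\delta'\leq r_T\ln(1/\sigma_1)$. Let $q\B(\sigma)$ be the heaviest particle in $T$, coming from a pair $i\leq k$. Then $q\geq q_T/(2n^2)$, so $\sigma\leq2n^2\mu_T$. Also $\sigma\gtrsim\mu_T$ by Lemma~\ref{lem2}. Therefore
\[
\sigma\lesssim\eps\qquad\text{and}\qquad\delta'\lesssim q\sigma.
\]
If $i=1$ and the particle is agreeing, then $q\sigma=r_1r_k\leq\eps P$. If $i=1$ and it is disagreeing, then $q\leq2P$ by (\ref{dis}), so $q\sigma\lesssim\eps P$. If $i\geq2$, then (\ref{both}) and $G^3\lesssim\delta P\lesssim\delta'$ give
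\[
\delta'\lesssim q\sigma\leq2G^2\sigma^{2/3}\lesssim(\delta'\eps)^{2/3},
\]
so $\delta'\lesssim\eps^2\leq\eps P$.

Thus $\delta'\lesssim\eps P$ in every case, and (\ref{one}) yields $\delta\lesssim\eps$. Consequently $P'\gtrsim\eps\gtrsim\delta$ and $\eps'\geq\eps^2\gtrsim\delta^2$.
\end{proof}

After taking logarithms, the two types correspond to the linear maps
\[
M_{\mathrm I}(a,b,c)=(a+b,\ c,\ b+c),\qquad M_{\mathrm{II}}(a,b,c)=(a+b,\ a,\ 2a).
\]
Put $\lambda=(2+\sqrt7)^{1/3}=1.6685\ldots$, and note that $\tau<5/3<\lambda$.

\begin{lemma}\label{lem10}
Every product of $k$ factors from $\{M_{\mathrm I},M_{\mathrm{II}}\}$ has norm at most $C\lambda^k$, where $C$ is absolute.
\end{lemma}
\begin{proof}
Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers. By induction on $j\geq1$,
\[
M_{\mathrm I}^{j-1}M_{\mathrm{II}}(a,b,c)=\big((F_{j+2}-1)a+b,\ F_{j+1}a,\ F_{j+2}a\big).
\]
Let $N_j(a,b)$ denote the first two coordinates. The third is at most twice the second. Any product consists of a power of $M_{\mathrm I}$, whose eigenvalues are $1,\tau,-1/\tau$, followed by such blocks. So it suffices to bound all products of the nonnegative matrices $\lambda^{-j}N_j$.

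Let $z=\sqrt7-2=0.645\ldots$, so that $\lambda^3=4+z$ and $z\lambda^3=3$. Put
\[
v_1=(1,z),\qquad v_2=\lambda^{-2}(2+z,\,2)=(0.950\ldots,\ 0.718\ldots).
\]
We have $N_1v_1=(1+z,1)\leq\lambda v_1$, $N_2v_1=\lambda^2v_2$ and $N_3v_1=\lambda^3v_1$. For $j\geq3$ we have $3F_{j+2}\leq5F_{j+1}$ and $5F_{j+2}-3F_{j+3}=F_{j-2}\geq2(1-z)$. These say that $N_{j+1}v_1\leq\frac53N_jv_1$, so $N_jv_1\leq\lambda^jv_1$ for all $j\geq3$.

Next, $N_1v_2=(\lambda,0.950\ldots)\leq\lambda v_1$. Both $a$ and $2a+b$ are smaller at $v_2$ than at $v_1$, so $N_jv_2\leq N_jv_1$ for $j\geq2$. Thus each $\lambda^{-j}N_j$ maps each of the positive vectors $v_1,v_2$ to a vector dominated by one of them. Hence all the products are bounded.
\end{proof}

\begin{theorem}\label{the2}
Let $W$ have no noiseless component, let $n\geq2$, and use either rule. For every reliable regular branch there is a constant $C$ such that, for all large $t$,
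\[
\ln\frac1{P(W_t)}\leq t^C(2+\sqrt7)^{w_t/3}.
\]
\end{theorem}
\begin{proof}
Let $\mathbf{x}_t=(\ln(1/\delta),\ln(1/P),\ln(1/\eps))$. By (\ref{zero}), (\ref{one}) and Lemma~\ref{lem9}, there is a constant $C_0$ such that, for large $t$,
\[
\mathbf{x}_{t+1}\leq M_t\mathbf{x}_t+t^{C_0}(1,1,1).
\]
Here $M_t$ is the identity if $\alpha_{t+1}=0$, and otherwise it is $M_{\mathrm I}$ or $M_{\mathrm{II}}$ according to the type. Iterate this inequality and apply Lemma~\ref{lem10}.
\end{proof}

\section{Consequences for Polar Codes}\label{sec6}
Let the letters of the branch be independent and uniform. For the chosen rule, let $R_n(W)$ be the probability that the branch is reliable. We use two standard facts. First, $H(A_0(V))+H(A_1(V))=2H(V)$ \cite{Arikan09}. Second, by Mrs.\ Gerber's lemma \cite{WZ73},
\begin{equation}\label{mgl}
H(V)=h(\theta)\quad\text{implies}\quad H(A_0(V))\geq h(\theta\star\theta).
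\end{equation}

\begin{theorem}\label{the3}
Let $W$ be a symmetric BIDMC with finitely many outputs and no noiseless component, let $n\geq2$, and use either rule. Almost surely, either $P(W_t)\to1/2$, or
\[
\beta_-\leq\liminf_{t\to\infty}\frac1t\log_2\ln\frac1{P(W_t)}\leq\limsup_{t\to\infty}\frac1t\log_2\ln\frac1{P(W_t)}\leq\beta_+.
\]
Consequently, with $N=2^t$,
\[
\lim_{t\to\infty}\frac1N\,\#\big\{\alpha\in\{0,1\}^t:P(W_\alpha)\leq2^{-N^\beta}\big\}=
\begin{cases}R_n(W),&0<\beta<\beta_-,\\0,&\beta>\beta_+.\end{cases}
\]
For $n=2$, both statements hold with $\beta_+$ replaced by $\beta_-$.
\end{theorem}
\begin{proof}
The sequence $H(W_t)$ is a bounded submartingale, so it converges almost surely. Zeros occur infinitely often, so (\ref{mgl}) forces the limit to be $0$ or $\ln2$. Hence $P(W_t)$ tends to $0$ or $1/2$. Almost surely $w_t/t\to1/2$, and by the Borel--Cantelli lemma the branch is regular. The first statement now follows from Theorems~\ref{the1} and~\ref{the2}, and the second by bounded convergence.

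Let $n=2$, and suppose that a reliable regular branch with $w_t/t\to1/2$ has infinitely many steps of type II. In these steps both cells have mean $\lesssim\eps\leq P$, by Lemma~\ref{lem9}. By Theorem~\ref{the1}, $P\exp(t^C)\to0$ for every $C$, so both means are eventually below $1/4$. The disagreeing particle of the pair $(1,1)$ has crossover probability $1/2$ and weight $\gtrsim\eps$. Hence $\eps\lesssim\Gamma\lesssim\delta'\lesssim\eps P$. This gives $P\gtrsim1$, a contradiction. So eventually only $M_{\mathrm I}$ occurs, and the proof of Theorem~\ref{the2} applies with $\tau$ in place of $\lambda$.
\end{proof}

The next theorem shows that a large alphabet does recover the rate.

\begin{theorem}\label{the4}
For $W$ as in Theorem~\ref{the3} and either rule, $R_n(W)\to I(W)$ as $n\to\infty$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For a code of length $N=2^t$ and rate $R$, the union bound on the block error probability computed from the degraded channels is the sum $E_n(N,R)$ of the $\lceil RN\rceil$ smallest numbers $P(W_\alpha)$, $\alpha\in\{0,1\}^t$. Theorems~\ref{the3} and~\ref{the4} give the following at once.

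\begin{corollary}\label{cor1}
Let $W$ be as in Theorem~\ref{the3} and let $0<R<I(W)$. For either rule and every sufficiently large fixed $n$, as $N\to\infty$,
\[
2^{-N^{\beta_++o(1)}}\leq E_n(N,R)\leq2^{-N^{\beta_--o(1)}}.
\]
The first inequality holds for every $n\geq2$.
\end{corollary}

\begin{rmk}
The assumption $\eps_1>0$ cannot be dropped from the upper bound. The transformations of an erasure channel are erasure channels, which lie in $\mathbb{B}_2$. So neither rule changes them, and the exponent is $1/2$.
\end{rmk}

\begin{rmk}\label{rem2}
For large $n$, the gap to $1/2$ is caused by the objective and not by the size of the alphabet. This is seen from a uniform quantizer in the spirit of \cite{HU12,KM11}. Let $\ell_i=\ln(\ov{\sigma_i}/\sigma_i)$, and let $Z=\sum_iq_i/\cosh(\ell_i/2)<1$ be the Bhattacharyya parameter of $Q$. Cut the values $\ell_i$ at $s,2s,\ldots,(n-1)s$, where $e^{-ns/2}=Z$. The resulting channel in $\mathbb{B}_n$ has parameter at most
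\[
e^{s/2}Z+2e^{-(n-1)s/2}=3Z^{1-1/n}.
\]
The transformation $A_0$ at most doubles the parameter and $A_1$ squares it \cite{Arikan09}. So this rule has exponent at least $\frac12+\log_2(1-1/n)$ on almost every one of its reliable branches. This exceeds $\beta_+$ for $n\geq12$.
\end{rmk}

\section{Conclusions}
For a finite symmetric BIDMC with no noiseless component and any fixed $n\geq2$, iterated C-optimal degradation and iterated greedy merging polarize with an exponent between $0.3471$ and $0.3694$. Enlarging the alphabet recovers the capacity, but not the exponent $1/2$. The results are asymptotic in the code length, with constants that depend on $n$, and we make no claim about the length at which the effect becomes visible.

The gap between the two bounds comes only from steps of type II. The proofs of Lemmas~\ref{lem8} and~\ref{lem9} show that such a step requires the near coincidence $\eps\lesssim\delta\lesssim\eps$. We conjecture that these steps are too rare to matter, so that the exponent is $\beta_-$ for every $n$. We have proved this only for $n=2$.

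\section{Appendices}
\subsection{Appendix A: Proof of Lemma \ref{lem3}}
\emph{The greedy rule.} Follow the groups that contain $u$ and $v$. Let $\mu<\mu'$ be their current means and $g=\gamma(\mu,\mu')$. We show that one merger multiplies $g$ by at most $4$, which gives the lemma with $C_m=4^m$. This is clear if $g>1/2$, so let $g\leq1/2$.

Suppose that the right group absorbs its right neighbor and gets the mean $\nu$. This merger costs no more than a merger with its left neighbor, whose mean is at least $\mu$. Hence $D(\mu'\|\nu)\leq D(\mu'\|\mu)$, and (\ref{quad}) gives $\gamma(\mu',\nu)\leq2g$. If the left group absorbs its left neighbor and gets the mean $\nu$, then in the same way $D(\mu\|\nu)\leq D(\mu\|\mu')$ and $\gamma(\nu,\mu)\leq3g$. No other merger increases $g$. Since relative gaps are subadditive, the claim follows.

\emph{The C-optimal rule.} Let $\psi(\sigma)=D(\sigma\|\mu_T)-D(\sigma\|\mu_S)$. Move $u$ from $S$ to $T$, keep the center $\mu_T$ for $T$, and use the new mean of $S^-=S\setminus\{u\}$ for $S^-$. By optimality and (\ref{breg}), $q_u\psi(\sigma_u)\geq q_{S^-}D(\mu_{S^-}\|\mu_S)$, where the right side is zero if $S^-$ is empty. Convexity and (\ref{quad}) then give
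\[
q_u\psi(\sigma_u)\geq q_SD\Big(\mu_S+\frac{q_u}{q_S}(\mu_S-\sigma_u)\,\Big\|\,\mu_S\Big)\geq\frac{q_u^2(\mu_S-\sigma_u)^2}{4r_S}.
\]
Moving $v$ from $T$ to $S$ gives likewise $-\psi(\sigma_v)\geq q_v(\mu_T-\sigma_v)^2/(4r_T)$.

Put $x=\gamma(\sigma_u,\sigma_v)$, $y=\gamma(\mu_S,\mu_T)$, $y_1=(1-\mu_S/\sigma_u)_+$ and $y_2=(1-\sigma_v/\mu_T)_+$. Then $y\leq x+y_1+y_2$. We may assume $x<y/2$, so that $y_1^2+y_2^2\geq y^2/8$ and $\sigma_v-\sigma_u\leq2x\sigma_u$. From $q_u\sigma_u\geq r_S/m$ and $q_v\geq q_T/m$ we get
\[
\psi(\sigma_u)-\psi(\sigma_v)\geq\frac{\sigma_u(y_1^2+y_2^2)}{4m}\geq\frac{\sigma_uy^2}{32m}.
\]
On the other hand, $\psi$ is affine, and the absolute value of its slope is
\[
\int_{\mu_S}^{\mu_T}\frac{ds}{s\ov s}\leq2\ln\frac1{1-y}\leq2y\Big(1+\ln\frac1{1-y}\Big)\leq2y\Big(1+\ln\frac1{\mu_S}\Big).
\]
Hence $y\leq128m(1+\ln(1/\mu_S))\,x$.\qed

\subsection{Appendix B: Proof of Lemma \ref{lem4}}
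All the sums below have $O(1)$ terms, so it suffices to bound each term.

\emph{The transformation $A_0$.} For $i\leq k$ we have $\eps_k\leq\eps_i\star\eps_k\leq\min\{2\eps_k,1/2\}$. This gives the bounds on $P$, $U$ and $G$. For $X$, take pairs $i\leq k$ and $i'\leq k'$ whose particles have crossover probabilities $\sigma<\sigma'$. Their term is $p_ip_kp_{i'}p_{k'}\,\sigma\gamma(\sigma,\sigma')^2$, and
\[
\gamma(\sigma,\sigma')\leq g_1+g_2,\qquad g_1=\frac{(\eps_{k'}-\eps_k)_+}{\sigma'},\quad g_2=\frac{(\eps_{i'}-\eps_i)_+}{\sigma'}.
\]
If $g_1>0$, the part with $g_1^2$ is $O(r_kp_{k'}\gamma(\eps_k,\eps_{k'})^2)=O(X)$. If $g_2>0$, then $k'\geq i'\geq2$. For $k=1$, the part with $g_2^2$ is $O(r_1p_{i'}\gamma(\eps_1,\eps_{i'})^2)=O(X)$. For $k\geq2$ it is $O(G^3)$, because
\[
\sigma g_2^2\leq\sigma\eps_{i'}^2/\sigma'^2\leq(\sigma\eps_{i'}\eps_{k'})^{1/3}\leq(2\eps_k\eps_{i'}\eps_{k'})^{1/3}.
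\]

\emph{The transformation $A_1$.} A term $r_ip_k$ of (\ref{pe}) with $i\leq k$ is at most $4U$ if $\eps_i\leq1/4$, and at most $4P^2$ otherwise. The bound on $G$ follows from (\ref{both}) for the pairs other than $(1,1)$, and from (\ref{dis}) for the disagreeing particle of $(1,1)$.

Let $\ell_j=\ln(\ov{\eps_j}/\eps_j)$. Let $\pi$ be the distribution that puts mass $r_j$ at $\ell_j$ and mass $p_j\ov{\eps_j}$ at $-\ell_j$, for each $j$. This is the law of the log-likelihood ratio under input $1$, and the corresponding law for $A_1(W)$ is $\pi*\pi$. It satisfies
\[
\pi(-x)=e^x\pi(x),\qquad\pi(x)=O(U)\text{ for }x\geq1,\qquad\pi(x)=O(P)\text{ for }x\geq-3.
\]
Put $\langle x\rangle=\min\{1,x_+\}^2$ and
\[
J_k=\sum_{x_1,\ldots,x_k}\pi(x_1)\cdots\pi(x_k)\langle x_1+\cdots+x_k\rangle.
\]
For $i<k$, the difference $\ell_i-\ell_k$ lies between $\ln(\eps_k/\eps_i)$ and twice this number. So $\langle\ell_i-\ell_k\rangle$ equals $\gamma(\eps_i,\eps_k)^2$ up to absolute constant factors, and likewise $\langle\ell_j\rangle$ equals $(1-2\eps_j)^2$ up to such factors. Applying this to $W$ and to $A_1(W)$ gives
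\[
J_2=O(UP+X),\qquad U(A_1(W))=O(J_2),\qquad X(A_1(W))=O(J_4).
\]

It remains to bound a term of $J_4$ with $x_1\geq x_2\geq x_3\geq x_4$ and sum $s>0$. If $i\neq k$ and $x_i+x_k\geq s/2$, then $\pi(x_i)\pi(x_k)\langle s\rangle\leq4J_2$. There are three cases.
\begin{enumerate}
\item Let $x_2\geq1$. Since $x_1+x_3\geq s/2$, the term is $O(J_2U)$.
\item Let $x_2<1$ and $x_3\leq-1$. The term is at most $\prod_i\pi(-x_i)=O(PU^2)$.
\item Let $-1<x_3\leq x_2<1$. Then $\pi(x_2)\pi(x_3)=O(P^2)$. Either $x_1\geq1$ or $x_4>-3$, so $\pi(x_1)\pi(x_4)=O(U+P^2)$. One of $x_1+x_4$ and $x_2+x_3$ is at least $s/2$, so the term is $O(J_2(U+P^2))$.
\end{enumerate}
Hence $J_4=O((UP+X)(U+P^2))$.\qed

\subsection{Appendix C: Proof of Lemma \ref{lem7}}
First let $t$ be a large time at which a string of $n-1$ consecutive ones ends. For $0\leq j<n$, put $V_j=W_{t-n+1+j}$ and $\eta_j=8^{j-n}$. Let $\theta_j$ be the least crossover probability of $V_j$ such that the components above it have total weight at most $\eta_j$. With the convention $d_0=1$, we prove by induction that
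\begin{equation}\label{ind}
\theta_j\lesssim d_j(V_j).
\end{equation}
This is trivial for $j=0$. Assume it for some $j\leq n-2$, and write $V_j=\sum_ip_i\B(\eps_i)$ and $Q=A_1(V_j)$. The components with $\eps_i\geq\theta_j$ have total weight above $\eta_j$, so one of them, say $x$, has $p_x\geq\eta_j/n$. Since $P(V_j)\to0$, we may assume $\theta_j\leq\eps_x\leq\eta_j\leq1/8$.

We claim that
\begin{equation}\label{more}
d_{j+1}(Q)\gtrsim\eps_xd_j(V_j).
\end{equation}
Take any $j+1$ centers. If none exceeds $1/4$, consider the disagreeing particle of the pair $(x,x)$. It has crossover probability $1/2$ and weight at least $p_x^2\eps_x$. So it contributes $\gtrsim\eps_x$, which suffices because $d_j\leq1$.

Otherwise at most $j$ centers lie in $(0,1/4]$. The agreeing particle of a pair $(i,x)$ has weight at least $p_ip_x/2$ and crossover probability at most $1/8$. If its nearest center exceeds $1/4$, it contributes at least $p_ip_x/64$. For $j=0$ this proves (\ref{more}). For $j\geq1$, write the centers in $(0,1/4]$ as $c\diamond\eps_x$. Let $\mathcal C$ be the set of projections of these $c$ onto $[\eps_1,1/2]$, or $\mathcal C=\{1/2\}$ if there are none. Put $b_i=\min_{c\in\mathcal C}D(\eps_i\|c)$, so that $b_i\leq\ln(1/\eps_1)\lesssim1$. By (\ref{shift}), the particle contributes at least
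\[
p_ip_x\min\{\eps_xb_i,\ 1/64\}\gtrsim\eps_xp_ib_i.
\]
Summing over $i$ proves (\ref{more}).

Let $\Gamma$ be the loss from $Q$ to $V_{j+1}$. By (\ref{ind}), (\ref{more}) and Lemma~\ref{lem1},
\[
\theta_j^2+\Gamma\lesssim d_{j+1}(V_{j+1}).
\]
The agreeing particles of the pairs with $\eps_i,\eps_k\leq\theta_j$ have crossover probabilities at most $2\theta_j^2$. Their total weight is at least $(1-\eta_j)^2(1-2\theta_j)\geq1-4\eta_j$. The particles whose divergence from the mean of their cell exceeds $\Gamma/\eta_j$ have total weight at most $\eta_j$. By (\ref{cen}), cells of total weight at least $1-5\eta_j\geq1-\eta_{j+1}$ therefore have mean at most $4\theta_j^2+8\Gamma/\eta_j$. This number bounds $\theta_{j+1}$, which completes the induction.

Now return to the notation $W_t=\sum_ip_i\B(\eps_i)$. We have shown that $0<\theta_{n-1}\lesssim\delta$. If $\theta_{n-1}=\eps_1$, then $p_1\geq7/8$. Otherwise (\ref{cost}) gives $\eps_2\leq\theta_{n-1}\lesssim\delta\leq2p_1\eps_2$. So $p_1\gtrsim1$ at the times considered.

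In every step $p_1'\geq p_1^2/2$, so $\ln(2/p_1)$ at most doubles. On a regular branch, every large time comes at most $\lceil C\ln t\rceil$ steps after one of the times considered. Hence $\ln(2/p_1)$ is bounded by a power of $t$ at all large times. Finally, $\delta$ stays positive by Lemmas~\ref{lem1} and~\ref{lem6}.\qed

\subsection{Appendix D: Proof of Theorem \ref{the4}}
In this appendix all the constants are absolute, and $n\geq192$. Let $W'$ be obtained from $Q$ by either rule. Put $P=P(Q)$ and $K=\ln(1/P)$, and assume $K\geq3$. We first show that
\begin{equation}\label{Hb}
H(W')=O(K^{1/4}H(Q)).
\end{equation}
It suffices to treat the greedy rule, since the other rule loses no more. As in \cite{PHTT11,KT19}, we find a cheap merger by counting. Consider a stage with $k>n$ groups, with weights $q_i$ and means $\mu_1<\cdots<\mu_k$, and put $s_i=\ln(1/\mu_i)$.

If at least $k/2$ of the means are at most $P$, then these groups form at least $k/4$ adjacent pairs. One of the pairs has $q_i\leq12/k$ and $\mu_{i+1}-\mu_i\leq12P/k$. By (\ref{cost}) its cost is $O(H(Q)/k^2)$.

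Otherwise at least $k/4$ indices $i$ satisfy $K>s_{i-1}>s_{i+1}\geq\ln2$. Over these indices, $\sum\ln(s_{i-1}/s_{i+1})\leq4\ln K$. Also $\sum q_i\mu_is_{i+1}\leq H(Q)$, because every crossover probability $\sigma$ in group $i$ has $h(\sigma)\geq\sigma s_{i+1}$. So some index has $s_{i-1}/s_{i+1}\leq K^{48/k}$ and $q_i\mu_is_{i+1}\leq12H(Q)/k$. By (\ref{cost}) and convexity, merging groups $i-1$ and $i$ costs at most
\[
q_i\mu_i(s_{i-1}-s_i)\leq\frac{12H(Q)}{k}(K^{48/k}-1)\leq\frac{12n}{k^2}K^{48/n}H(Q).
\]
Summing over $k>n$ proves (\ref{Hb}).

Put $z_t=\ln(1/H(W_t))$ and write $H(W_t)=h(\theta)$ with $\theta\leq1/2$. Then $H(A_0(W_t))\leq2e^{-z_t}$. For large $z_t$, (\ref{mgl}) gives
\[
H(A_1(W_t))\leq2h(\theta)-h(\theta\star\theta)=O(\theta)=O(e^{-z_t}/z_t).
\]
Also $K\leq2\ln(1/H(Q))$ when $H(Q)$ is small, and $x\ln^{1/4}(1/x)$ is increasing for small $x$. By (\ref{Hb}), there is an absolute constant $z_*$ such that $z_t\geq z_*$ implies
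\[
z_{t+1}\geq z_t+(\alpha_{t+1}-\tfrac13)\ln z_t.
\]
Let $f(z)=\int_2^zdu/\ln u$. After increasing $z_*$, we get $f(z_{t+1})\geq f(z_t)+\alpha_{t+1}-0.4$ whenever $z_t\geq z_*$.

The random walk with steps $\alpha_t-0.4$ has positive drift. So for each $\eta>0$ there is a $z^*$, independent of $n$, such that $z_t\to\infty$ with probability at least $1-\eta$ from any state with $z_t\geq z^*$. By the polarization theorem \cite{Arikan09}, there is a depth $t_0$ at which a fraction at least $I(W)-\eta$ of the exact synthetic channels have $H\leq e^{-z^*}$. For large $n$, no merging takes place up to depth $t_0$. Hence $R_n(W)\geq(1-\eta)(I(W)-\eta)$. Finally, $R_n(W)\leq I(W)$, because $I(W_t)$ is a nonnegative supermartingale.\qed

\end{document}
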